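# For Which Losses Is the Geometric Mechanism Optimal under Every Prior?

Claude

*Autonomous unpublished manuscript*

## Highlights

- For count estimates in which the truth is strictly best, a private release that is optimal under every prior exists exactly when the loss is quasiconvex
- For finitely many answers, one inequality decides whether geometric noise is optimal at all priors and privacy levels
- Among ε-differentially private releases of a count, geometric noise maximizes Shannon information and the accuracy of best-k lists

## SUMMARY

Cho et al. showed that one release of a count by the truncated geometric mechanism (TGM) is optimal for every Bayesian user whose loss is quasiconvex with its minimum at the truth. We ask how far this guarantee extends, among purely differentially private mechanisms that see the database only through that count. If the user estimates the count and the truth is strictly best, we prove a converse: at any fixed ε, a loss that is not quasiconvex admits no mechanism that is optimal under every prior. For an arbitrary finite set of answers, the TGM is optimal at all priors and all ε exactly when the Bayes risk is supermodular in the weights of its two tails. This can be tested in polynomial time. The condition is sufficient for infinite answer sets too, and is necessary for them when all count-dependent privacy levels are allowed. Consequently, the TGM maximizes mutual information and list accuracy under every prior, but can be suboptimal for the Brier score and for shortest intervals.

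## INTRODUCTION

Cohort discovery systems and genomic beacons answer questions about how many individuals satisfy a predicate. Under differential privacy (DP) (Dwork et al., 2006), each release spends part of a budget. It is therefore valuable to have one release that many users can interpret in their own ways.

Ghosh et al. (2012) proved that the TGM is such a release. After Bayesian post-processing, it is optimal for every prior and every loss that grows with the absolute error. Cho et al. (2020) extended this to asymmetric quasiconvex losses and deduced an optimal mechanism for variant lookup. Schmutte and Yoder (2026) treated ordered answers whose payoffs are supermodular, single-crossing, or ordered by interval dominance.

All of these conditions are sufficient. Some restriction is known to be needed (Ghosh et al., 2012; Brenner and Nissim, 2014), but these results do not locate the boundary. They also require ordered answers, whereas a user may want a shortlist of plausible counts, an interval, or a whole posterior distribution.

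Here, we ask whether the quasiconvexity assumption of Cho et al. is necessary, and what replaces it when the answer is not a count. We show that it is necessary for count estimates in which the truth is strictly best. For general finite answer sets, its place is taken by an inequality that we call the tail condition. The main step is a comparison theorem that does not mention ε. Under the tail condition, a positive finite mechanism with monotone likelihood ratios is at least as useful as every mechanism that reveals no more about each pair of neighboring counts.

## RESULTS

### Overview of Our Framework

The server releases a randomized function of a count x ∈ {0,…,n}. The user combines the release with a prior and chooses an answer a, at a loss ℓ(x,a). We call a private mechanism *universal* for ℓ if, under every prior, no mechanism with the same privacy level gives a smaller expected loss.

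Given weights p on the counts, let R(p) be the smallest attainable weighted loss. Consider scaling up a lower tail of p, an upper tail of p, or both. The *tail condition* says that scaling both raises R by at least the sum of the two separate increases. Informally, low and high counts must pull the answer in opposite directions. Formal statements and proofs are in Method Details.

### Exact Limits for Cohort Discovery and Variant Lookup

Suppose that the answer is a count and that the true count is strictly best. At any one value of ε, a universal mechanism exists if and only if the loss is quasiconvex (Theorem 4). Thus the theorem of Cho et al. cannot be extended within this setting, even by changing the mechanism.

For yes/no answers, the TGM is universal at a given ε exactly when the preferred answer switches at most once as the count grows (Theorem 5).

### A Test for Any Finite Loss Table

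For finitely many answers, the TGM is universal at every ε exactly when the tail condition holds (Theorem 3). Polynomially many linear programs decide this. If the test fails, it produces a prior and a mechanism that improves on the TGM by order ε as ε tends to zero.

### Case Studies

Table 1 applies the criterion to common tasks. Similar tasks can fall on opposite sides of it.

**Table 1. Universality of the TGM (n ≥ 2)**

| Answer | Loss | Is the TGM universal? |
|---|---|---|
| Distribution | Logarithmic score | Yes, at every ε |
| Distribution | Brier score | No, at every ε |
| List of k counts | 1 if the truth is missed | Yes, at every ε |
| Ranking of counts | Position of the truth | Yes, at every ε |
| Interval | Equal-tailed interval score | Yes, at every ε |
| Interval | c per count included, plus 1 for a miss, with 0 < c < 1/2 | No, at all small ε |

For an instance of the last row, take n = 2, ε = ln 2, c = 1/3 and prior (1,3,5)/9. In units of 1/54, the three TGM outputs have joint weights (4,6,5), (1,6,5) and (1,6,20). Their risks sum to 14 + 9 + 16 = 39. Randomized response on the bit 1{x = 1} has weights (4,6,20) and (2,12,10), whose risks sum to 20 + 18 = 38.

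## DISCUSSION

A server that releases the TGM already serves users who want posteriors under the logarithmic score, shortlists or rankings, at no extra privacy cost. Client software can also check a finite loss table once and certify it for all priors and privacy levels.

Our results concern one count and mechanisms that depend only on it. Two converse questions remain open. For general finite answer sets, we characterize universality at all ε together, but not at one prescribed ε. For infinite answer sets, our converses require either count-dependent privacy levels or a risk that ignores the labels of the counts.

## STAR★METHODS

## METHOD DETAILS

### Review of Private Count Queries

**Mechanisms.** Let X = {0,…,n} with n ≥ 1. Products of vectors are taken coordinatewise. A mechanism is a row-stochastic matrix M(x,y) with finitely many columns $M_y$. Given levels $\varepsilon_0,\dots,\varepsilon_{n-1}>0$, put $\alpha_t=e^{-\varepsilon_t}$. The mechanism is private at these levels if

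$$\alpha_t M(t,y)\le M(t+1,y)\le M(t,y)/\alpha_t\quad\text{for all }t,y.$$

Ordinary ε-DP is the case in which every level equals ε, and we then write $\alpha=e^{-\varepsilon}$.

Finite output sets lose nothing. The private columns form a cone with finitely many extreme rays. Splitting each output along these rays, and merging outputs on the same ray, turns any private mechanism into a finite one that is at least as informative.

**The geometric mechanism.** Let $g_z(x)$ be the product of the $\alpha_t$ with min(x,z) ≤ t < max(x,z). Define

$$G(x,z)=w_zg_z(x),\qquad w_z=\frac1{1+\alpha_{z-1}}+\frac1{1+\alpha_z}-1>0,\qquad z\in X,$$

where $\alpha_{-1}=\alpha_n=0$. Induction on x, upward and then downward, gives

$$\sum_{z\le x}G(x,z)=\frac1{1+\alpha_x},\qquad \sum_{z\ge x}G(x,z)=\frac1{1+\alpha_{x-1}}.\tag{1}$$

Hence the rows sum to one. The ratio G(t+1,z)/G(t,z) is $\alpha_t$ for z ≤ t and $1/\alpha_t$ for z > t, so G is private. With equal levels, G is the TGM.

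**Losses.** A loss is a real-valued function ℓ on X × A that is bounded below, where A is any nonempty set of answers. Its Bayes risk is

$$R(p)=\inf_{a\in A}\sum_xp_x\,\ell(x,a),\qquad p\in[0,\infty)^{n+1}.$$

An answer attaining the infimum is a *Bayes answer* at p. The function R is finite, concave, positively homogeneous and upper semicontinuous. It is also lower semicontinuous, because its domain is polyhedral (Rockafellar, 1970, Theorem 10.2).

After optimal post-processing, the expected loss of M under the prior π is

$$r(\pi,M)=\sum_yR(\pi M_y).$$

A private mechanism is *universal* if it minimizes r(π,·) for every π among the mechanisms that are private at the same levels.

### Previous Conditions for Optimality

We use the following result.

**Theorem 1** (Cho et al., 2020, Theorem 2). *Let A = X. Suppose that each ℓ(x,·) is nonincreasing on {0,…,x} and nondecreasing on {x,…,n}. Then the TGM is universal at every ε > 0.*

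We call such losses quasiconvex. Fernandes et al. (2022) study universality one loss at a time on general metric spaces.

The monotone classes of Schmutte and Yoder (2026) order the answers. In each of them, a count that strictly prefers the higher of two consecutive answers never lies below a count that strictly prefers the lower. Lists of two counts already admit no such order when n ≥ 3. The sum of the entries would have to increase strictly along the order, yet {0,3} and {1,2} have the same sum.

A related literature compares experiments with monotone likelihood ratios (MLR). The order of Lehmann (1988) ranks them for monotone decision problems (Quah and Strulovici, 2009), and it amounts to comparing them on pairs of states (Jewitt, 2007).

The closest work is that of Cheng and Kim (2026). They characterize the differentiable information measures that respect Lehmann's order, using perturbations confined to a tail, and they verify their criterion for entropy and weighted p-norms. For smooth risks, our tail condition is closely related to an infinitesimal form of theirs. Their comparison requires both experiments to have MLR, which DP does not impose: the winning mechanism in our interval example lacks it. Our Theorem 2 drops that requirement on the competitor and needs no differentiability.

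### Our Approach: The Tail Condition

Fix 0 ≤ s < t ≤ n−1. Write p[u,v] for the vector obtained from p by multiplying $p_0,\dots,p_s$ by u and $p_{t+1},\dots,p_n$ by v. The *tail condition* is

$$R(p[u,v])+R(p)\ \ge\ R(p[u,1])+R(p[1,v])\tag{2}$$

for all such s and t, all p ≥ 0 and all u,v ≥ 1. Since p is arbitrary, it says that (u,v) ↦ R(p[u,v]) is supermodular on (0,∞)².

#### Comparison with arbitrary mechanisms

A mechanism Q with positive entries has MLR if its outputs can be ordered so that Q(t+1,z)/Q(t,z) is nondecreasing in z for every t. We say that M is *pairwise weaker* than Q if, for each t, there is a stochastic matrix $K_t$ with

$$M(x,y)=\sum_zQ(x,z)K_t(z,y)\qquad\text{for }x\in\{t,t+1\}.$$

**Theorem 2.** *For any loss, the following are equivalent.*

*(a) The tail condition holds.*

*(b) Whenever Q has positive entries and MLR, and M is pairwise weaker than Q, we have r(π,Q) ≤ r(π,M) for every prior π.*

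*(c) G is universal at every choice of levels $\varepsilon_0,\dots,\varepsilon_{n-1}>0$.*

The proof uses two lemmas. The first extracts an inequality from universality.

**Lemma 1.** *Suppose that G is universal at some given levels, and fix m ∈ X. Let $h^-(x)=g_m(x)^{-2}$ for x < m and $h^+(x)=g_m(x)^{-2}$ for x > m, with all other entries equal to 1. Then, for all p ≥ 0,*

$$R(ph^-h^+)+R(p)\ \ge\ R(ph^-)+R(ph^+).\tag{3}$$

*Proof.* The case p = 0 is trivial. Put $g=g_m$. The vector $gh^-$ is a multiple of $g_0$, and $gh^+$ is a multiple of $g_n$. At each x, at least one of $h^-(x)$ and $h^+(x)$ equals 1, so

$$gh^-+gh^+=g+gh^-h^+.$$

For small δ > 0, subtract $\delta gh^-$ from column 0 of G and $\delta gh^+$ from column n. Add two new columns, δg and $\delta gh^-h^+=\delta/g$. The row sums are unchanged, and every column is private. Under the prior proportional to p/g, the expected loss changes by a positive multiple of the left side of Equation 3 minus its right side. This change cannot be negative. ∎

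The second lemma bounds R from below by terms that each involve only two neighboring counts.

**Lemma 2.** *Let R be a real-valued, concave, positively homogeneous function on $(0,\infty)^{n+1}$ that satisfies Equation 2 there. Let $q^1,\dots,q^N$ be positive vectors such that $q^k_{t+1}/q^k_t$ is nondecreasing in k for every t. Let J ⊂ (0,∞) be a compact interval containing all these ratios. Then there are concave functions $\psi_0,\dots,\psi_{n-1}$ on (0,∞) such that*

$$R(p)\ \ge\ \sum_{t=0}^{n-1}p_t\,\psi_t(p_{t+1}/p_t)\tag{4}$$

*for every positive p whose consecutive ratios lie in J, with equality at each $q^k$.*

*Proof.* For n = 1, take $\psi_0(\rho)=R(1,\rho)$. For n ≥ 2, we eliminate the last coordinate and use induction. Step 1 adapts the standard construction of prices that support a monotone allocation (Rochet, 1987). Step 2 is modeled on the preservation of submodularity under minimization (Topkis, 1978), with an extra argument for the scaling.

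*Step 1: the last term.* By homogeneity, assume that $q^k_{n-1}=1$. Put

$$\rho_k=q^k_n,\qquad F_k(\rho)=R(q^k_0,\dots,q^k_{n-1},\rho).$$

The $\rho_k$ are nondecreasing. The first n entries of $q^k$ arise from those of $q^{k+1}$ by multiplying the entries 0,…,s by a factor of at least 1, for s = 0,…,n−2 in turn. Applying Equation 2 with t = n−1 at each stage shows that $F_k-F_{k+1}$ is nondecreasing.

Choose constants $c_k$ so that $F_k-c_k$ and $F_{k+1}-c_{k+1}$ agree at $\rho_{k+1}$. Define the concave function

$$\psi=\min_k(F_k-c_k).$$

At $\rho_j$, the sequence $F_k-c_k$ is nonincreasing up to k = j and nondecreasing afterward. Therefore $F_j-\psi\ge c_j$ everywhere, with equality at $\rho_j$.

For positive $p'=(p_0,\dots,p_{n-1})$, define

$$R'(p')=\min_{\rho\in J}\big\{R(p',\rho p_{n-1})-p_{n-1}\psi(\rho)\big\}.$$

The minimum exists by continuity, and R′ is concave and positively homogeneous. If $p_n/p_{n-1}\in J$, then

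$$R(p)\ge R'(p')+p_{n-1}\psi(p_n/p_{n-1}),$$

with equality at each $q^k$. It remains to prove Equation 2 for R′. The induction hypothesis, applied to R′ and the truncated $q^k$, then gives the lemma with $\psi_{n-1}=\psi$.

*Step 2: R′ satisfies the tail condition.* Fix p′ and s < t ≤ n−2, and put

$$H(u,v,\tau)=R\big(p'[u,v],\,v\tau p_{n-1}\big)-vp_{n-1}\psi(\tau).$$

Then $R'(p'[u,v])=\min_{\tau\in J}H(u,v,\tau)$. The tail condition for R gives three facts.

(i) H is supermodular in (u,v). Here the tails are {0,…,s} and {t+1,…,n}.

(ii) H is supermodular in (u,τ). Here the tails are {0,…,s} and {n}.

(iii) H(1,v,τ)/v is submodular in (v,τ). Indeed, after division by v, the variable v acts only by multiplying the tail {0,…,t} by 1/v, while τ scales the tail {n}.

Fix u,v ≥ 1. Let ρ minimize H(u,v,·) over J, and let σ minimize H(1,1,·) over J.

If ρ ≥ σ, then (ii) and (i) give

$$H(u,v,\rho)-H(1,v,\rho)\ \ge\ H(u,v,\sigma)-H(1,v,\sigma)\ \ge\ H(u,1,\sigma)-H(1,1,\sigma).$$

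Hence H(u,v,ρ) + H(1,1,σ) ≥ H(u,1,σ) + H(1,v,ρ).

If ρ < σ, then

$$H(1,v,\rho)-H(1,v,\sigma)\ \ge\ v\big(H(1,1,\rho)-H(1,1,\sigma)\big)\ \ge\ H(1,1,\rho)-H(1,1,\sigma).$$

The first inequality is (iii). The second holds because v ≥ 1 and σ is a minimizer, so the bracket is nonnegative. Combining this with (i) at τ = ρ gives H(u,v,ρ) + H(1,1,σ) ≥ H(u,1,ρ) + H(1,v,σ).

In both cases, the left side equals R′(p′[u,v]) + R′(p′), and the right side is at least R′(p′[u,1]) + R′(p′[1,v]). ∎

**Proof of Theorem 2.** *(a) implies (b).* The function p ↦ R(πp) also satisfies the tail condition. Apply Lemma 2 to this function and the columns of Q.

Since Q is positive, M(t,y) and M(t+1,y) vanish together. Thus every nonzero column of M is positive, and we discard the zero columns. The ratio M(t+1,y)/M(t,y) is an average of the ratios Q(t+1,z)/Q(t,z), with weights $Q(t,z)K_t(z,y)/M(t,y)$. In particular, it lies in J. Equation 4 and Jensen's inequality give

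$$r(\pi,M)\ \ge\ \sum_{t,y}M(t,y)\,\psi_t\!\Big(\frac{M(t+1,y)}{M(t,y)}\Big)\ \ge\ \sum_{t,z}Q(t,z)\,\psi_t\!\Big(\frac{Q(t+1,z)}{Q(t,z)}\Big)=r(\pi,Q).$$

*(b) implies (c).* The mechanism G has MLR. Every private M is pairwise weaker than G, by the randomized-response simulation of Kairouz et al. (2017). Explicitly, let

$$K_t(z,\cdot)=\frac{M(t,\cdot)-\alpha_tM(t+1,\cdot)}{1-\alpha_t}\quad\text{for }z\le t,$$

and exchange the two rows of M in this formula for z > t. Privacy makes $K_t$ stochastic, and Equation 1 shows that it reproduces both rows.

*(c) implies (a).* Given s < t and u,v > 1, take $\varepsilon_s=\tfrac12\ln u$ and $\varepsilon_t=\tfrac12\ln v$. Apply Lemma 1 with m = t and let all other levels tend to zero. By continuity, Equation 3 becomes Equation 2. The cases u = 1 and v = 1 are trivial. ∎

#### Finite answer sets

Let A be finite. Merge answers with equal loss vectors ℓ(·,a). Then delete every answer whose vector is not a vertex of the convex hull of these vectors. Neither operation changes R.

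**Theorem 3.** *For a finite loss table reduced in this way, the following are equivalent.*

*(a) The TGM is universal at every ε > 0.*

*(b) The TGM is universal along some sequence of values of ε tending to zero.*

*(c) Whenever p is positive and has exactly two Bayes answers a and b, the sums*

$$W_t=\sum_{x\le t}p_x\big(\ell(x,a)-\ell(x,b)\big),\qquad 0\le t<n,$$

*are all nonnegative or all nonpositive.*

*(d) The tail condition holds.*

*For rational tables, these conditions can be decided in polynomial time.*

**Proof of Theorem 3.** Theorem 2 shows that (d) implies (a), and (a) clearly implies (b). Throughout, write d = ℓ(·,a) − ℓ(·,b).

*(b) implies (c).* Normalize p to a prior π, and use this scaling for the $W_t$. We have ⟨d,π⟩ = 0. For q near π, the risk R(q) is a linear function minus ½|⟨d,q⟩|.

Let φ: X → X satisfy |φ(t+1) − φ(t)| ≤ 1 for all t. The mechanism $G^\varphi(x,z)=G(\varphi(x),z)$ is ε-DP. For small ε,

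$$r(\pi,G^\varphi)=R(\pi)-\tfrac12\sum_zw_z\big|\langle d,\pi\alpha^{|\varphi-z|}\rangle\big|.$$

Every inner product here is O(ε), and $w_z=O(\varepsilon)$ for 0 < z < n. For z ∈ {0,n}, we have $w_z=\tfrac12+O(\varepsilon)$, and the inner product is ±ε⟨d,πφ⟩ + O(ε²). Summation by parts therefore gives

$$r(\pi,G^\varphi)=R(\pi)-\frac\varepsilon2\Big|\sum_tW_t\big(\varphi(t+1)-\varphi(t)\big)\Big|+O(\varepsilon^2).$$

The TGM corresponds to φ(x) = x. Now choose φ with increments sign $W_t$, shifted to take values in X. Then

$$r(\pi,G)-r(\pi,G^\varphi)=\frac\varepsilon2\Big(\sum_t|W_t|-\Big|\sum_tW_t\Big|\Big)+O(\varepsilon^2).$$

If the $W_t$ take both signs, this is positive for all small ε, contradicting (b).

*(c) implies (d).* Fix s < t and u,v > 1. At a vector q with a unique Bayes answer a(q), put

$$\Phi(q)=\sum_{x>t}q_x\,\ell(x,a(q)).$$

Two answers tie on a hyperplane. Three answers tie on a subspace of codimension two, because no three loss vectors are collinear.

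For almost every positive p, the segment from p to p[u,1] has its endpoints off these hyperplanes and avoids these subspaces. Indeed, the p whose segment meets a given subspace lie in a smooth image of an n-dimensional set, which is null in $\mathbb R^{n+1}$.

Along such a segment, the Bayes answer changes finitely many times. At a change from a to b, these are the only Bayes answers. The function ⟨d,·⟩ passes from negative to positive there, so $W_s>0$. By (c), $W_t\ge0$. Hence Φ changes by

$$-\sum_{x>t}p_xd_x=W_t\ge0.$$

Between changes Φ is constant, so Φ(p[u,1]) ≥ Φ(p) for almost every p.

By Fubini's theorem, for almost every p this argument applies to p[1,w] for almost every w ∈ [1,v]. For those w,

$$\frac{d}{dw}\big(R(p[u,w])-R(p[1,w])\big)=\frac{\Phi(p[u,w])-\Phi(p[1,w])}{w}\ \ge\ 0.$$

Since R is Lipschitz, integration gives Equation 2 for almost every p. Continuity extends it to all p ≥ 0.

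*The test.* A violation of (c) is a choice of a, b, s and t, together with a solution of

$$p>0,\quad \langle d,p\rangle=0,\quad W_s>0>W_t,\quad \langle\ell(\cdot,a')-\ell(\cdot,a),p\rangle>0\ \text{ for all }a'\ne a,b.$$

The system is homogeneous, so each strict inequality can be given margin 1. Thus at most |A|²n² linear programs suffice. The initial reduction needs one more per answer. ∎

#### Count queries for cohort discovery

**Theorem 4.** *Let A = X, suppose that ℓ(x,x) < ℓ(x,y) whenever y ≠ x, and fix any ε > 0. The following are equivalent.*

*(a) Some ε-DP mechanism is universal.*

*(b) The TGM is universal at ε.*

*(c) The loss is quasiconvex.*

Strictness cannot simply be dropped. If one answer is best at every count, then every mechanism is universal, whatever the other entries of the table are.

**Proof of Theorem 4.** Theorem 1 shows that (c) implies (a).

*(a) implies (b).* Let M be universal. We show that it is equivalent to G, using tight privacy constraints in the manner of Ghosh et al. (2012) and Brenner and Nissim (2014). For λ > 0, put

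$$\beta_M(\lambda)=\sum_y\min\{M(0,y),\lambda M(n,y)\}.$$

The risk $\min\{p_0,\lambda p_n\}$ satisfies the tail condition, so $\beta_M\ge\beta_G$ by Theorem 2.

Let $e_x$ denote a unit vector. The function $\rho\mapsto R(e_0+\rho e_n)$ is concave and piecewise linear. Its initial slope ℓ(n,0) exceeds its final slope ℓ(n,n). Thus $R(p_0e_0+p_ne_n)$ is a linear function plus a nonempty finite sum

$$\sum_jc_j\min\{p_0,\lambda_jp_n\},\qquad c_j,\lambda_j>0.$$

Optimality of M for the prior proportional to $e_0+\lambda e_n$ gives $\sum_jc_j(\beta_M-\beta_G)(\lambda_j\lambda)\le0$. Every term is nonnegative and λ is arbitrary, so $\beta_M=\beta_G$.

The slope of $\beta_M$ drops at λ by the M(n,·)-mass of the outputs with M(0,y)/M(n,y) = λ. The n+1 such ratios of G are distinct. Hence the nonzero outputs of M split into classes $S_0,\dots,S_n$ with $M(x,S_z)=G(x,z)$ for x ∈ {0,n}.

Let T(θ) = min{θ/α, 1 − α(1−θ)}, which is strictly increasing. Privacy implies M(x+1,E) ≤ T(M(x,E)) for every event E. For G and the event {z > k}, equality holds at every x. The probabilities $M(x,\bigcup_{z>k}S_z)$ and G(x,{z > k}) agree at x = 0, so the first never exceeds the second. A strict inequality would persist up to x = n, where they agree again. Therefore $M(x,S_z)=G(x,z)$ for all x and z.

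Each consecutive ratio of $G_z$ is at an endpoint of [α, 1/α]. Every column in $S_z$ must therefore have the same ratios as $G_z$, and so is proportional to it. By homogeneity, r(π,M) = r(π,G) for every π.

*(b) implies (c).* Fix i < m < n and put $u=e^{2\varepsilon(m-i)}$. For δ,v > 0, define

$$\Delta(v)=R(u\delta e_i+e_m+ve_{m+1})-R(\delta e_i+e_m+ve_{m+1}).$$

Lemma 1 gives $\Delta(e^{2\varepsilon}v)\ge\Delta(v)$.

Fix δ small. For all small v, the answer m is Bayes at both vectors, so Δ(v) = (u−1)δℓ(i,m). For all large v, the answer m+1 is Bayes at both, so Δ(v) = (u−1)δℓ(i,m+1). Iterating the inequality yields ℓ(i,m) ≤ ℓ(i,m+1). The case m = i holds by hypothesis. Reflecting the counts gives monotonicity on the other side of i. ∎

#### Membership queries for variant lookup

Zeng et al. (2013) studied the contrast between threshold and range queries. Lemma 1 gives a short statement for arbitrary yes/no losses.

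**Theorem 5.** *Let A = {a,b} and fix ε > 0. The TGM is universal at ε if and only if d = ℓ(·,a) − ℓ(·,b) changes sign at most once, ignoring zeros.*

**Proof of Theorem 5.** With at most one sign change, the partial sums in Theorem 3(c) move away from zero and then return to it. They therefore keep one sign, and the TGM is universal.

Otherwise, after exchanging the answers if necessary, there are i < m < j with $d_i,d_j>0>d_m$. Put $u=e^{2\varepsilon(m-i)}$ and $v=e^{2\varepsilon(j-m)}$. Take p supported on {i,m,j} with

$$p_id_i=p_jd_j=1,\qquad p_md_m=-1-\min(u,v).$$

Up to a linear term, which cancels in Equation 3, R equals min{0,⟨d,·⟩}. This is negative at p and zero at the other three vectors in Equation 3. So Equation 3 fails, and the TGM is not universal. ∎

#### Information measures and lists

Call a family of losses, one for each n, *label-invariant* if R(p) depends only on the multiset of nonzero entries of p. Write ∨ and ∧ for the coordinatewise maximum and minimum.

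**Theorem 6.** *For a label-invariant family, the TGM is universal for every n and every ε > 0 if and only if R is supermodular, that is,*

$$R(p\vee q)+R(p\wedge q)\ge R(p)+R(q)\quad\text{for all }p,q\ge0.$$

**Proof of Theorem 6.** Supermodularity, applied to p[u,1] and p[1,v], gives Equation 2. Theorem 2 then gives universality.

Conversely, fix a positive vector p with N entries, two positions i ≠ j, and u,v > 1. Put

$$m=\Big\lceil\frac{\ln u}{2\varepsilon}\Big\rceil,\qquad n=m+N+\Big\lceil\frac{\ln v}{2\varepsilon}\Big\rceil.$$

Place $p_i$ at count 0, $p_j$ at count n, the other entries at m+1,…,m+N−2, and zeros elsewhere. Apply Lemma 1 and let ε tend to zero. The multipliers of $p_i$ and $p_j$ tend to u and v, and those of the other entries tend to 1.

By label invariance and continuity, R is supermodular in each pair of coordinates. Telescoping over the coordinates gives supermodularity on the positive orthant, and continuity extends it to the boundary. ∎

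**Corollary 6.1.** *For every n, ε and prior, the TGM does all of the following among ε-DP mechanisms for the count.*

1. *It maximizes the Shannon mutual information between the count and the output.*
2. *It minimizes the Arimoto–Rényi conditional entropy $\frac{\gamma}{1-\gamma}\log\sum_y\|\pi M_y\|_\gamma$ for every γ ∈ (0,1) ∪ (1,∞).*
3. *For every k, it maximizes the probability that the user's best list of at most k counts contains the truth.*
4. *It minimizes the expected number of guesses needed to find the count.*

*Proof.* A convex function of $\sum_xf_x(p_x)$ is supermodular when each $f_x$ is nondecreasing. Adding functions of single coordinates preserves supermodularity. With $S=\sum_xp_x$, these two facts apply to the risks

$$S\log S-\sum_xp_x\log p_x,\qquad \|p\|_\gamma\ \ (\gamma<1),\qquad -\|p\|_\gamma\ \ (\gamma>1),$$

and, after integration, to

$$R_k(p)=S-\int_0^\infty\min\big\{k,\ \#\{x:p_x>\tau\}\big\}\,d\tau.$$

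The first is the risk of the logarithmic score, with strictly positive distributions as answers. The next two are Bayes risks by the reverse and ordinary Hölder inequalities. The integral in $R_k$ is the sum of the k largest entries of p, so $R_k$ is the risk of a list. The guessing risk is $\sum_{k\ge0}R_k$. Theorem 6 applies to each. ∎

#### Remaining entries of Table 1

**Brier score.** Here $R(p)=S-\sum_xp_x^2/S$, so

$$R(u,1,v,0,\dots,0)=\frac{2(u+v+uv)}{1+u+v}.$$

The mixed derivative at u = v = 0 is −2. At any fixed ε, Equation 3 therefore fails for m = 1 and p = (δ,1,δ,0,…,0) with δ small.

**Shortest intervals.** Let ℓ(x,I) = c|I| + 1{x ∉ I}, with 0 < c < 1/2. Choose a positive prior with $\pi_1=c$, $\pi_2>c$ and all other masses below c. The only Bayes answers are {2} and {1,2}, and their loss difference is 1{x = 1} − c. Then

$$W_0=-c\pi_0<0,\qquad W_1=c(1-\pi_0-\pi_1)>0.$$

By Theorem 3, the TGM is not universal at any sufficiently small ε.

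**Equal-tailed intervals.** For 0 < η < 1, the interval score of [a,b] is

$$b-a+\tfrac2\eta(a-x)_++\tfrac2\eta(x-b)_+.$$

Writing b − a = (x−a) + (b−x) splits this into two asymmetric linear losses, one for each endpoint. Their Bayes answers are the η/2 and 1 − η/2 quantiles, which are automatically ordered. Thus R is the sum of their risks. Each of these satisfies the tail condition by Theorems 1 and 3, and Equation 2 is preserved under addition. Hence the TGM is universal at every ε.
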